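# On Allocation Variability and Power in Multi-Treatment Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Response-adaptive designs with a common target are ranked by the variance of their allocation, on the ground that lower variance gives a more powerful test. The Efficient Randomized Adaptive Design (**ERADE**) and its extensions to $K$ treatments reach the Cramér–Rao bound for this variance and are therefore called asymptotically best. We show that this ranking does not describe power once there are three or more treatments, and we determine the relation that holds instead. For binary responses and the test of homogeneity, the largest local power available to designs with mean squared tracking error at most $V$ exceeds that of **ERADE** by an amount of exact order $V^{2/5}$. A simple change to the last block of patients attains this order at every local alternative, with exact control of the type I error. In a trial of size $n$, it can save any number $o(n^{3/5})$ of patients while still reaching the Cramér–Rao bound. When each treatment may fall short of its target by a small fraction, we obtain the optimal saving with its exact constant. Two treatments balanced under the null hypothesis form the only exception.

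## Index of Notation

| Symbol | Meaning |
|---|---|
| $K$, $n$ | Numbers of treatments and patients |
| $N_{m,k}$, $S_{m,k}$ | Assignments and successes on treatment $k$ after $m$ patients |
| $\rho$, $\hat\rho_m$, $v$ | Target function, its estimate, its value under the null |
| $V_n$ | Mean squared tracking error |
| $R_m^2$, $z^2$ | Pearson's statistic and its critical value |
| $\beta(\lambda)$ | Power of the chi-square test at noncentrality $\lambda^2$ |
| $\ell$ | $\log n$ |
| $\tilde O(x)$ | Bounded in norm by $Cx\ell^C$ |
| w.h.p. | With probability $1-O(n^{-j})$ for every $j$ |

## 1 Introduction

### 1.1 Motivation: efficient designs and the power of the final test

A response-adaptive trial steers its allocation proportions towards a target $\rho(\Theta)$ that depends on the unknown success probabilities $\Theta$. Many rules reach the same target. Hu and Rosenberger (2003) compared them by expanding the noncentrality parameter of the final test, and concluded that power decreases as the allocation becomes more variable. Hu et al. (2006) then proved that, for almost every $\Theta$, the asymptotic covariance of the allocation is at least

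$$\Sigma(\Theta)=\nabla\rho(\Theta)\,\mathrm{diag}\Big(\frac{\theta_k(1-\theta_k)}{\rho_k(\Theta)}\Big)\,\nabla\rho(\Theta)^\top. \tag{1.1}$$

The **Doubly Adaptive Biased Coin Design (DBCD)** of Hu and Zhang (2004) misses this bound. **ERADE** (Hu et al., 2009) reaches it for two treatments. Yagouti (2025), the starting point of the present work, extended **ERADE** to $K$ treatments and derived the null limit of Pearson's homogeneity statistic. Efficient multi-treatment designs are also given by Alkhnefr et al. (2025), Yagouti et al. (2026) and Zhang (2026).

These works are motivated by power, but their optimality statements concern variance. We study the underlying question: *for a given target and a given allocation variability, how much power can a trial have?*

### 1.2 Allocation and power

Tymofyeyev et al. (2007) choose the target by maximizing the noncentrality parameter. For two treatments, Azriel et al. (2011) question whether Neyman allocation maximizes power, and Baas et al. (2025) compute power-maximizing rules numerically. Hirano and Porter (2023) describe the Gaussian limits of adaptive experiments. Such limits do not separate designs that converge to the same proportions.

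Our construction combines two known ideas. Chernoff (1959) samples the experiment that is most informative at the current estimate. Mehta and Pocock (2011) modify a trial only when the interim statistic lies in a "promising zone". They enlarge the sample, whereas we keep its size fixed.

### 1.3 Multi-armed bandits

In Best Arm Identification, Imbens et al. (2025) show that arm elimination improves on uniform sampling at every Gaussian instance when $K\ge3$. Their criterion is a large-deviation exponent, and their designs change the limiting allocation. Imbens et al. (2026) use bandit sampling to increase the power of tests of a global null. To our knowledge, no earlier work gives matching bounds on power in terms of allocation variability.

### 1.4 Contributions and outline

Let $K\ge3$, and let the target be smooth and positive.

- **The optimal trade-off.** Over all designs with tracking error at most $V$, and all tests, the best gain in local power is of order $V^{2/5}$ (Theorem 5.1). Variability of order $1/n$, the scale of the DBCD, can thus be worth order $n^{3/5}$ patients.
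- **ERADE is dominated.** One explicit design improves on it at every local alternative while still reaching (1.1). If (1.1) is required only outside the null hypothesis, a fixed fraction of the sample can be saved (Theorem 4.1 and Corollary 4.1).
- **An exact constant.** If each treatment must receive a fraction $1-\varepsilon$ of its target, the optimal saving is $(\kappa-1+o(1))\varepsilon n$ patients. For symmetric targets, $\kappa\approx1.83$ when $K=3$ and $\kappa\approx2.27$ when $K=4$ (Theorem 5.2).

For two treatments balanced under the null, no design saves more than $\tilde O(\sqrt n)$ patients (Theorem 5.3). For symmetric targets, the gains therefore begin exactly at three treatments.

Section 2 gives the setting and Section 3 computes the power of **ERADE**. Section 4 analyses the new design. Section 5 proves the bounds that hold for all designs.

## 2 Definitions and Notations

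### 2.1 Setup

**Responses.** The $j$-th response on treatment $k$ is $\xi_{k,j}\sim\mathrm{Bernoulli}(\theta_k)$. These variables are independent. We write $\Theta=(\theta_1,\dots,\theta_K)$ and $W_k(j)=\sum_{i\le j}(\xi_{k,i}-\theta_k)$.

**Designs.** A design assigns each of $n$ patients using the earlier assignments and responses, the value of $n$, and an independent random seed. For initial values $\theta_{0,k}\in[0,1]$, put

$$\hat\theta_{m,k}=\frac{S_{m,k}+\theta_{0,k}}{N_{m,k}+1},\qquad \hat\rho_m=\rho(\hat\Theta_m).$$

**Condition A.** The target $\rho$ is a $C^2$ map from $[0,1]^K$ to the probability simplex, with all coordinates at least $\rho_{\min}>0$.

Condition A is assumed throughout. The Neyman and urn targets satisfy it after a smooth truncation of their argument near $0$ and $1$.

**Tracking error.** Fix $\mathcal J=[\theta_*,1-\theta_*]$ with $0<\theta_*<1/2$, and define

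$$V_n=\sup_{\Theta\in\mathcal J^K}\mathbb E_\Theta\|N_n/n-\hat\rho_n\|^2.$$

This measures the variability that a design adds to that of its estimated target. The property $V_n=o(1/n)$ is the mean square form of $N_n-n\hat\rho_n=o_P(\sqrt n)$, through which **ERADE** reaches (1.1).

**Constants.** The constants $c,C>0$ may depend on all fixed parameters, including bounds on parameter ranges. They do not depend on $n$, $\varepsilon$ or $V$, and $n$ is always large enough.

### 2.2 The homogeneity test

The null hypothesis is $\theta_1=\dots=\theta_K$. A test has *level* $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ at every null point of $[0,1]^K$. With $\bar\theta_m=\sum_kS_{m,k}/m$, let

$$Z_{m,k}=\frac{S_{m,k}-N_{m,k}\bar\theta_m}{\sqrt{N_{m,k}\bar\theta_m(1-\bar\theta_m)}},\qquad R_m=\|Z_m\|,\qquad U_m=Z_m/R_m,$$

where $0/0=0$. Pearson's test rejects when $R_n>z$, where $z^2$ is the $1-\alpha$ quantile of $\chi^2_{K-1}$.

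**Local alternatives.** For a null value $\theta$, put $\sigma^2=\theta(1-\theta)$ and $v=\rho(\theta,\dots,\theta)$. For $\mu\in\mathbb R^K$, let $\Theta_n(\mu)$ have coordinates

$$\theta_k=\theta+\sigma\mu_k/\sqrt{nv_k}.$$

Let $s=(\sqrt{v_k})_k$ and $H=s^\perp$. Write $P$ for the orthogonal projection on $H$, $\mathbb S$ for the unit sphere of $H$, and $du$ for the uniform probability on $\mathbb S$. The component of $\mu$ along $s$ shifts all treatments equally, so we take $\mu\in H$ unless stated otherwise. Put

$$\lambda=\|\mu\|,\qquad \beta(\lambda)=\mathbb P\big(\chi^2_{K-1}(\lambda^2)>z^2\big).$$

The *average power* $\bar\beta_n$ of a design and test is the mean of their power over $\mu\in\lambda\mathbb S$.

Let $\chi$ be the density of the square root of a $\chi^2_{K-1}$ variable. In polar coordinates, the law $\mathcal N(\mu,I)$ on $H$ has density

$$f_\mu(R,u)=\chi(R)\exp(R\,u\cdot\mu-\lambda^2/2)$$

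with respect to $dR\,du$. Differentiating the mass outside the ball of radius $z$ as the mean moves along $\mu$, the divergence theorem gives

$$\lambda\beta'(\lambda)=\int_{\mathbb S}(u\cdot\mu)f_\mu(z,u)\,du. \tag{2.1}$$

Pairing $u$ with $-u$ shows that this is positive for $\lambda>0$.

### 2.3 Why can variability increase power?

This paragraph is heuristic and is not used in the proofs. The expansion of Hu and Rosenberger averages the noncentrality parameter over all trials. But the last $\varepsilon n$ patients can change the decision only when the statistic is within about $\sqrt\varepsilon$ of $z$, which has probability of order $\sqrt\varepsilon$. On that event, a patient on treatment $k$ carries information proportional to $U_{m,k}^2/v_k$. Favouring the informative treatments gains power of order $\varepsilon$. It adds only $\varepsilon^2\sqrt\varepsilon=\varepsilon^{5/2}$ to the tracking error.

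## 3 ERADE with K Treatments, Yagouti (2025)

### 3.1 Allocation rule

Let $p_{m+1,k}$ be the conditional probability that patient $m+1$ receives treatment $k$. By **ERADE** we mean any design that, after a burn-in of fixed length, satisfies

$$N_{m,k}>m\hat\rho_{m,k}\ \Longrightarrow\ p_{m+1,k}\le\alpha_0\hat\rho_{m,k} \tag{3.1}$$

for a fixed $\alpha_0\in[0,1)$. This class contains the rules of Hu et al. (2009) and Alkhnefr et al. (2025). It also contains the D-Tracking rule of Garivier and Kaufmann (2016), applied to $\rho$ without forced exploration.

### 3.2 Asymptotic properties

Put $M_{m,k}=N_{m,k}-\sum_{j\le m}p_{j,k}$. Let $\mathcal E$ be the event that, for all $k$,

$$|W_k(j)-W_k(i)|\le\ell\sqrt{j-i}\quad(i<j\le2n),\qquad |M_{j,k}-M_{i,k}|\le\ell\sqrt{j-i}\quad(i<j\le n).$$

By the Azuma–Hoeffding inequality, $\mathcal E$ holds w.h.p. For any design, on $\mathcal E$,

$$|\hat\theta_{m,k}-\theta_k|\le2\ell/\sqrt{N_{m,k}+1}. \tag{3.2}$$

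For any design and $l\le m$, we also have the identity

$$(N_{m,k}+1)(\hat\theta_{m,k}-\hat\theta_{l,k})=W_k(N_{m,k})-W_k(N_{l,k})-(N_{m,k}-N_{l,k})(\hat\theta_{l,k}-\theta_k). \tag{3.3}$$

Its right side is a sum of $N_{m,k}-N_{l,k}$ terms $\xi_{k,j}-\hat\theta_{l,k}\in[-1,1]$.

The next proof quantifies the argument of Hu et al. (2009) based on the last time a treatment is under-sampled.

**Lemma 3.1.** *Under **ERADE**, uniformly in $\Theta$, w.h.p. for all $m\in[n/2,n]$,*

$$N_m-m\hat\rho_m=\tilde O(1),\qquad \|\hat\Theta_m-\Theta\|\le C\ell/\sqrt n.$$

*Proof.* We work on $\mathcal E$. Let $\omega\le\min\{(1-\alpha_0)\rho_{\min}/2,\ \rho_{\min}/(6K)\}$ be the reciprocal of an integer. Call $[i,m]$ *steady* if $\|\hat\rho_j-\hat\rho_m\|_\infty\le\omega$ for all $j\in[i,m]$.

**Step 1.** Let $[i,m]$ be steady, with $\ell^3\le i\le\omega m$. Let $l$ be the last time in $[i,m]$ with $N_{l,k}\le l\hat\rho_{l,k}$, or $l=i$ if there is none. For $l<j<m$, (3.1) gives $p_{j+1,k}\le\hat\rho_{m,k}-\omega$. Hence

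$$N_{m,k}-m\hat\rho_{m,k}\le i+1+l(\hat\rho_{l,k}-\hat\rho_{m,k})-\omega(m-l)+\ell\sqrt{m-l}. \tag{3.4}$$

The right side is at most $3\omega m$. The left sides sum to zero over $k$, so $N_{m,k}\ge m\rho_{\min}/2$ for all $k$.

**Step 2.** Consider the consecutive intervals with endpoints $\lceil\ell^3\rceil\omega^{-j}$, $j\ge0$. If such an interval $[i,m]$ is not steady, the Lipschitz property of $\rho$ shows that some estimate $\hat\theta_{\cdot,k}$ in it differs from $\hat\theta_{m,k}$ by at least a constant $c$. By (3.2), $N_{i,k}+1\le C\ell^2$. By (3.3), $N_{i,k}+1\le(1-c)(N_{m,k}+1)$.

Each treatment can therefore account for only $O(\log\ell)$ such intervals. So there is a steady one ending at a time $m_1=\tilde O(1)$.

**Step 3.** By Step 1 and (3.2), $\|\hat\Theta_j-\Theta\|\le C\ell^{-1/2}$ for all $j\ge m_1$. For $m\ge n/2$, the interval $[m_1,m]$ is thus steady and $N_{m,k}\ge m\rho_{\min}/2$. With (3.2), this gives the second claim.

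For $l\in[m_1,m]$, (3.3) gives

$$l\|\hat\rho_l-\hat\rho_m\|\le C\ell\sqrt{m-l}+C\ell^{-1/2}(m-l).$$

Substituting in (3.4) yields $N_{m,k}-m\hat\rho_{m,k}\le m_1+C\ell^2$. Summing over the other treatments gives the lower bound. ∎

A central limit theorem cannot detect gains of order $n^{-2/5}$, so we need a rate.

**Lemma 3.2.** *Fix $\delta\in(0,1/2)$. Under **ERADE**, for $m\in[n/2,n]$ and $\Theta$ in a compact subset of $(0,1)^K$, one can construct $G\sim\mathcal N(0,I_K)$ such that, outside an event of probability at most $n^{-1/2+\delta}$,*

$$\max_k\Big|\frac{W_k(N_{m,k})}{\sqrt{m\rho_k(\Theta)\theta_k(1-\theta_k)}}-G_k\Big|\le n^{-1/2+\delta}.$$

*Proof.* See Appendix A. ∎

**Corollary 3.1.** *Let $\Theta=\Theta_n(\mu)$, with $\theta$ in a compact subset of $(0,1)$, $\mu\in\mathbb R^K$ and $\|\mu\|\le\ell^2$. Put $t=m/n$ and $Y=G+\sqrt t\,\mu$. Outside an event of probability $O(n^{-1/2+\delta})$, and with errors $O(n^{-1/2+\delta})$,*

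$$\frac{S_{m,k}-\theta N_{m,k}}{\sigma\sqrt n}\approx\sqrt{tv_k}\,Y_k,\qquad Z_m\approx PY,\qquad \frac{N_m}{m}\approx\hat\rho_m\approx v.$$

*In particular, Pearson's test after **ERADE** has power $\beta(\|P\mu\|)+O(n^{-1/2+\delta})$.*

*Proof.* By Lemma 3.1, w.h.p. $N_m/m$ and $\hat\rho_m$ equal $v+\tilde O(n^{-1/2})$, and $\bar\theta_m=\theta+\tilde O(n^{-1/2})$. Now write $S_{m,k}-\theta N_{m,k}=W_k(N_{m,k})+(\theta_k-\theta)N_{m,k}$ and apply Lemma 3.2. Substituting in the definition of $Z_m$ gives $Y-(s\cdot Y)s=PY$. The last statement follows because $PY$ has a bounded density on $H$. ∎

## 4 ERADE with a Closing Block

### 4.1 Definition and setup

Fix $\gamma,\tau>0$. For a unit vector $u$ and positive proportions $v$, define

$$w_k(u,v)=\frac{v_k\exp(\gamma u_k^2/v_k)}{\sum_jv_j\exp(\gamma u_j^2/v_j)},\qquad a(u,v)=\sum_kw_k(u,v)\frac{u_k^2}{v_k}.$$

At $\gamma=0$ we would have $a=1$, and $\partial a/\partial\gamma$ is the variance of $u_k^2/v_k$ under the weights $w$. So $a\ge1$, with equality only if $u_k^2=v_k$ for all $k$. As $\gamma\to\infty$, $a$ increases to $\max_ku_k^2/v_k$.

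> **Algorithm 1. ERADE with a closing block of size $r=\varepsilon n$**
>
> 1. Assign the first $m=n-r$ patients by **ERADE**.
> 2. Call the trial *borderline* on the event $\mathcal B=\{|R_m-z|\le\tau\sqrt\varepsilon\}$.
> 3. Put $\hat w=w(U_m,\hat\rho_m)$ on $\mathcal B$, and $\hat w=\hat\rho_m$ otherwise.
> 4. Choose integers $r_k\ge0$ with sum $r$ and $|r_k-r\hat w_k|\le1$. Assign the last $r$ patients in random order, $r_k$ of them to treatment $k$.

**The final test.** We use Pearson's statistic, with a corrected critical value in borderline trials. For a standard normal $Z$, put

$$h(a)=\mathbb P(aZ^2\le\tau^2),\qquad h_2(a)=\mathbb E\min(aZ^2,\tau^2),\qquad \Psi(a)=\int_1^ah(y)\,dy.$$

For $u\in\mathbb S$, let $A=\mathrm{diag}(w_k/v_k)$, so that $a=u^\top Au$. Let $T=PAu-au$, a tangent vector field on $\mathbb S$. Define

$$e=h(a)\Big(\frac{\operatorname{tr}(PA)-a}{2z}-\frac{az}2\Big)+\frac{h'(a)\|T\|^2}{z}-\frac{h_2(a)}2\Big(\frac{K-2}z-z\Big).$$

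Let $e_0$ be the same expression with $A=I$, $a=1$ and $T=0$, and set

$$q(u,v)=\frac{e-e_0-z^{-1}\operatorname{div}_{\mathbb S}(h(a)T)}{h(a)}. \tag{4.1}$$

When $K=2$, $T=0$ and the divergence term is absent. For a unit vector outside $\mathbb S$, evaluate $q$ at $Pu/\|Pu\|$, with $q=0$ if $Pu=0$. Then $q$ is jointly smooth in $(u,v)$ wherever $Pu\ne0$.

For a margin $\eta$ specified below, the test rejects when

$$R_n>z+\varepsilon\big(q(U_m,\hat\rho_m)+\eta\big)\mathbf 1_{\mathcal B}\quad\text{and}\quad\bar\theta_n\in[\theta_*/2,\,1-\theta_*/2]. \tag{4.2}$$

Neither the design nor the test uses $\theta$ or $\mu$. The number of patients saved per patient in the block will be

$$\Gamma(\mu)=\frac{\int_{\mathbb S}\Psi(a(u,v))\,(u\cdot\mu)\sinh(z\,u\cdot\mu)\,du}{\int_{\mathbb S}(u\cdot\mu)\sinh(z\,u\cdot\mu)\,du},\qquad\Gamma(0):=0.$$

**Condition B.** Either $K\ge3$, or $K=2$ and $v\ne(1/2,1/2)$.

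Under Condition B, $a>1$ almost everywhere on $\mathbb S$. Hence $\Gamma$ is continuous and **strictly positive** on $H\setminus\{0\}$.

### 4.2 Asymptotic results

We first study a Gaussian version of the trial. Let $t=1-\varepsilon$. Take independent $Y\sim\mathcal N(\sqrt t\,\mu,I_K)$ and $g\sim\mathcal N(0,I_K)$, and write $PY=Ru$ with $R\ge0$ and $u\in\mathbb S$. For block proportions $w$, put

$$x_k=\sqrt{tv_k}\,Y_k+\frac{\varepsilon w_k\mu_k}{\sqrt{v_k}}+\sqrt{\varepsilon w_k}\,g_k,\qquad\nu=tv+\varepsilon w,$$

$$R'(w)^2=\sum_k\frac{x_k^2}{\nu_k}-\Big(\sum_kx_k\Big)^2.$$

On $\mathcal B_0=\{|R-z|\le\tau\sqrt\varepsilon\}$, the Gaussian trial rejects if $R'(w(u,v))>z+\varepsilon(q(u,v)+\eta)$. Outside $\mathcal B_0$, it rejects if $R'(v)>z$.

**Lemma 4.1.** *Uniformly for bounded $\mu\in H$, $|\eta|\le1$ and $\min_kv_k\ge\rho_{\min}$, the Gaussian trial rejects with probability*

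$$\beta(\lambda)+\frac\varepsilon2\Gamma(\mu)\lambda\beta'(\lambda)-\varepsilon\eta\int_{\mathbb S}h(a)f_\mu(z,u)\,du+O(\varepsilon^{4/3}).$$

*Proof.* Write $Y=Ru+Y_0s$. The pair $(Y_0,g)$ is standard normal and independent of $(R,u)$, which has density $f_{\sqrt t\mu}$. Put $\ell_\varepsilon=\log(1/\varepsilon)$. We may impose or remove the restriction $|Y_0|+\|g\|\le\ell_\varepsilon$ below: it fails with probability $O(\varepsilon^{10})$, and Cauchy–Schwarz controls the expectations involved.

**Step 1: the final statistic.** Subtracting a multiple of $\nu$ from $x$ does not change $R'$. Subtracting $Y_0\nu/\sqrt t$ gives

$$R'^2=(\sqrt t\,Ru+y)^\top(tI+\varepsilon A)^{-1}(\sqrt t\,Ru+y)-(s\cdot y)^2,$$

where $y=\sqrt\varepsilon A^{1/2}g+\varepsilon A(\mu-Y_0s/\sqrt t)$. Let $X=u^\top A^{1/2}g$, which is $\mathcal N(0,a)$ given $u$. On $\mathcal B_0$,

$$R'^2=R^2+2R\sqrt\varepsilon X+\varepsilon\big[-aR^2+2Ru^\top A(\mu-Y_0s)+\|PA^{1/2}g\|^2\big]+O(\varepsilon^{3/2}\ell_\varepsilon^2).$$

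Taking square roots and using $R=z+O(\sqrt\varepsilon)$, we obtain $R'=R+\sqrt\varepsilon X+\varepsilon\zeta+O(\varepsilon^{3/2}\ell_\varepsilon^3)$, where

$$\zeta=-\frac{az}2+u^\top A(\mu-Y_0s)+\frac{\|PA^{1/2}g\|^2-X^2}{2z}.$$

**Step 2: integration over $R$.** Put $\zeta'=\zeta-q-\eta$, and let $[\,\cdot\,]$ denote clipping to $[-\tau,\tau]$. Given $(u,Y_0,g)$, the borderline values of $R$ that lead to rejection form the interval

$$z-\sqrt\varepsilon\,[X+\sqrt\varepsilon\zeta']<R\le z+\tau\sqrt\varepsilon,$$

up to a set of length $O(\varepsilon^{3/2}\ell_\varepsilon^3)$.

The difference $[X+\sqrt\varepsilon\zeta']-[X]-\sqrt\varepsilon\zeta'\mathbf 1_{|X|\le\tau}$ is $O(\sqrt\varepsilon\ell_\varepsilon^2)$. It vanishes unless $|X|$ is within $O(\sqrt\varepsilon\ell_\varepsilon^2)$ of $\tau$, so its mean is $O(\varepsilon\ell_\varepsilon^4)$. Moreover $[X]$ has mean $0$ and second moment $h_2(a)$.

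Expand the density to first order at $R=z$, and replace $\sqrt t\mu$ by $\mu$ in the terms of order $\varepsilon$. The probability of being borderline and rejecting is then

$$\mathbb P(z\le R\le z+\tau\sqrt\varepsilon)+\varepsilon\int_{\mathbb S}\Big\{f_\mu\,\mathbb E(\zeta'\mathbf 1_{|X|\le\tau}\mid u)-\tfrac12h_2(a)\,\partial_Rf_\mu\Big\}du+O(\varepsilon^{4/3}). \tag{4.3}$$

Here $f_\mu$ is evaluated at $R=z$, where $\partial_Rf_\mu=((K-2)/z-z+u\cdot\mu)f_\mu$.

**Step 3: the conditional mean.** The vector $(P-uu^\top)A^{1/2}g$ has covariance $T$ with $X$. Gaussian regression gives

$$\mathbb E\big(\|PA^{1/2}g\|^2-X^2\mid X,u\big)=\operatorname{tr}(PA)-a+\|T\|^2(X^2-a)/a^2.$$

Differentiating the normal density in its variance gives $\mathbb E((X^2-a)\mathbf 1_{|X|\le\tau}\mid u)=2a^2h'(a)$. Also $u^\top A\mu=a\,u\cdot\mu+T\cdot\mu$. The integrand in (4.3) is therefore

$$f_\mu\Big\{e+\big(ah(a)-\tfrac12h_2(a)\big)u\cdot\mu+h(a)\,T\cdot\mu-h(a)(q+\eta)\Big\}. \tag{4.4}$$

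The spherical gradient of $f_\mu$ is $zf_\mu\,(\mu-(u\cdot\mu)u)$. Integration by parts yields

$$\int_{\mathbb S}f_\mu\,h(a)\,T\cdot\mu\,du=-\frac1z\int_{\mathbb S}f_\mu\operatorname{div}_{\mathbb S}(h(a)T)\,du.$$

Finally, $h_2'(a)=\mathbb E(Z^2\mathbf 1_{aZ^2\le\tau^2})=h(a)+2ah'(a)$. So $ah(a)-h_2(a)/2$ has derivative $h(a)/2$.

**Step 4: comparison.** The trial that always uses $w=v$ and the critical value $z$ has power exactly $\beta(\lambda)$. It agrees with ours outside $\mathcal B_0$. On $\mathcal B_0$, (4.3) and (4.4) apply to it with $A=I$ and $q=\eta=0$. By (4.1), the difference between the two powers is

$$\varepsilon\int_{\mathbb S}f_\mu\Big\{\tfrac12\Psi(a)\,u\cdot\mu-\eta h(a)\Big\}du+O(\varepsilon^{4/3}).$$

Since $a$ is even in $u$, pairing $u$ with $-u$ and using (2.1) gives the result. ∎

We can now state the properties of the actual trial.

**Theorem 4.1.** *Fix $\delta\in(0,1/2)$ and $\lambda_{\max}<\infty$. There are $\varepsilon_0,n_0,C$ such that the following holds for $n\ge n_0$, $n^{-1/2+\delta}\le\varepsilon\le\varepsilon_0$ and $\eta=\varepsilon^{1/4}+n^{-\delta/4}$.*

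*(i) Algorithm 1 has $V_n\le C\varepsilon^{5/2}$. Uniformly on $\mathcal J^K$, w.h.p. $N_{n,k}\ge(1-\varepsilon)n\hat\rho_{n,k}$ for all $k$.*

*(ii) The test (4.2) has level $\alpha$.*

*(iii) Uniformly for $\theta\in\mathcal J$ and $\mu\in H$ with $\lambda\le\lambda_{\max}$, its power at $\Theta_n(\mu)$ is*

$$\beta(\lambda)+\frac\varepsilon2\Gamma(\mu)\lambda\beta'(\lambda)+O(\varepsilon\eta).$$

*Proof.* (i) Write $\Theta\in\mathcal J^K$ as $\Theta_n(\mu)$ with $\theta=\theta_1$ and $\mu\in\mathbb R^K$. If $\|\mu\|\le\ell^2$, Corollary 3.1 and the bounded density of $PY$ give $\mathbb P(\mathcal B)\le C\sqrt\varepsilon$. Otherwise two success probabilities differ by at least $c\ell^2/\sqrt n$. Lemma 3.1 then gives $R_m\ge c'\ell^2$ w.h.p., so the same bound holds.

By (3.3) and Lemma 3.1, $n(\hat\rho_n-\hat\rho_m)=\tilde O(\sqrt r)$ w.h.p. Therefore, w.h.p.,

$$N_n-n\hat\rho_n=r(\hat w-\hat\rho_m)+\tilde O(\sqrt r),\qquad N_n-(1-\varepsilon)n\hat\rho_n=r\hat w+\tilde O(\sqrt r).$$

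Since $\hat w=\hat\rho_m$ outside $\mathcal B$, the first relation gives $V_n\le C\varepsilon^2\sqrt\varepsilon+\tilde O(\varepsilon/n)\le C'\varepsilon^{5/2}$. The second gives the remaining claim, because the coordinates of $\hat w$ are bounded below.

(iii) We allow $\theta\in[\theta_*/4,1-\theta_*/4]$ and first ignore the restriction on $\bar\theta_n$. Apply Corollary 3.1 with $\delta/4$ to the first $m$ patients. Draw the responses of the block from a new independent array, which does not change the law of the trial.

Apply Theorem B.1 conditionally on the first stage and on $G$. W.h.p. the centred block sums equal $\sqrt{r_k\theta_k(1-\theta_k)}\,g_k+\tilde O(1)$, where $g$ is standard normal and independent of the first stage and of $G$.

Put $\delta_n=n^{-1/2+\delta/2}$. The probability that $R$ lies within $\delta_n$ of $z\pm\tau\sqrt\varepsilon$ is $O(\delta_n)$. The functions $w$ and $q$ are smooth, and the coordinates of $w$ are bounded below. So, outside an event of probability $O(\delta_n)$, the events $\mathcal B$ and $\mathcal B_0$ coincide, and the final statistics and critical values of the two trials differ by $o(\delta_n)$.

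Up to that event, our rejection event lies between those of the Gaussian trial with critical values shifted by $\pm\delta_n$. Outside $\mathcal B_0$ this shift costs $O(\delta_n)$, since $R'(v)$ has a bounded density. On $\mathcal B_0$ it changes $\eta$ by $\delta_n/\varepsilon\le n^{-\delta/2}$. The rejection probability is thus given by Lemma 4.1, with total error

$$O(\varepsilon^{4/3}+\varepsilon n^{-\delta/2}). \tag{4.5}$$

For $\theta\in\mathcal J$, the restriction on $\bar\theta_n$ holds w.h.p. This proves (iii).

(ii) Take $\mu=0$. For $\theta\in[\theta_*/4,1-\theta_*/4]$, the rejection probability is at most $\alpha-c\varepsilon\eta$ plus (4.5), since $h(a)\ge h(1/\rho_{\min})$. This is at most $\alpha-c\varepsilon\eta/2$ for small $\varepsilon_0$ and large $n_0$.

For the other values of $\theta$, note that $n\bar\theta_n$ is $\mathrm{Binomial}(n,\theta)$ under any design. The restriction in (4.2) then makes the rejection probability exponentially small. ∎

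**Corollary 4.1.** *Assume Condition B and $r\ge n^{1/2+\delta}$.*

*(i) Let $r=o(n)$ and fix $\mu\in H\setminus\{0\}$. To match the power of Algorithm 1 at $\Theta_n(\mu)$, **ERADE** with Pearson's test needs $n+(\Gamma(\mu)+o(1))r$ patients.*

*(ii) If $r=o(n^{3/5})$, Algorithm 1 is efficient: $V_n=o(1/n)$ and*

$$\sqrt n\,(N_n/n-\rho(\Theta))\xrightarrow{\mathcal D}\mathcal N(0,\Sigma(\Theta))$$

*for every $\Theta\in\mathcal J^K$. The second moments converge uniformly on $\mathcal J^K$.*

*(iii) Fix $0<\lambda_1<\lambda_2$ and a small enough $\varepsilon>0$. Modify Algorithm 1 so that it continues with **ERADE** when $R_m>\ell^2$. This design reaches (1.1) at every non-null $\Theta\in(0,1)^K$. For large $n$, its test has level $\alpha$ and, whenever $\lambda\in[\lambda_1,\lambda_2]$, is more powerful than Pearson's test after **ERADE** with $(1+c\varepsilon)n$ patients.*

*Proof.* (i) With $n(1+x)$ patients, the same $\Theta$ has local radius $\lambda\sqrt{1+x}$. By Corollary 3.1, **ERADE** then has power

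$$\beta(\lambda)+\tfrac12x\lambda\beta'(\lambda)+O(x^2+n^{-1/2+\delta/2}).$$

Compare this with Theorem 4.1(iii).

(ii) Here $\varepsilon^{5/2}=o(1/n)$, and the proof of Theorem 4.1(i) shows that $\sqrt n(N_n/n-\hat\rho_m)\to0$ in $L^2$, uniformly. The vector $\sqrt m(\hat\rho_m-\rho(\Theta))$ is always $O(\sqrt n)$, and it is $\tilde O(1)$ w.h.p. By Lemma 3.2 and Taylor's formula, it is within $O(n^{-1/4})$ of a $\mathcal N(0,\Sigma(\Theta))$ vector outside an event of probability $O(n^{-1/4})$. Both convergences follow.

(iii) At a fixed non-null $\Theta$, $R_m\ge c\sqrt n$ w.h.p., so the design coincides with **ERADE** w.h.p. At the null and local parameters covered by (4.5), $R_m\le C\ell$ w.h.p., so Theorem 4.1(ii) and (iii) are unaffected. Now argue as in (i), using that $\Gamma(\mu)$ and $\lambda\beta'(\lambda)$ are bounded below for $\lambda\in[\lambda_1,\lambda_2]$. ∎

## 5 The Optimal Trade-off between Variability and Power

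Fix $\theta$ in the interior of $\mathcal J$ and $\lambda>0$. In this section the design and the test are arbitrary. They may even depend on $\theta$ and $\lambda$.

### 5.1 Comparison with a fixed design

Let $\mathbb P_0$ be the law at $\Theta_n(0)$, let $\mathbb P_1$ be the average of the laws at $\Theta_n(\mu)$ over $\mu\in\lambda\mathbb S$, and let $\bar{\mathbb P}=(\mathbb P_0+\mathbb P_1)/2$. For a vector $j$ of counts, the likelihood ratios are

$$L_\mu(j)=\prod_k\prod_{i\le j_k}\Big(1+\frac{\mu_k(\xi_{k,i}-\theta)}{\sigma\sqrt{nv_k}}\Big),\qquad L(j)=\int_{\mathbb S}L_{\lambda u}(j)\,du.$$

These formulas hold under any sequential sampling rule, since the assignment probabilities cancel. For every $L_*>0$, a test of level $\alpha$ satisfies the Neyman–Pearson bound

$$\bar\beta_n\le L_*\alpha+\mathbb E_0(L(N_n)-L_*)^+. \tag{5.1}$$

Expand the logarithm and use $(\xi-\theta)^2=\sigma^2+(1-2\theta)(\xi-\theta)$. Under $\mathbb P_0$, on $\mathcal E$, uniformly in $\mu\in\lambda\mathbb S$ and $j_k\le2n$,

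$$\log L_\mu(j)=\sum_k\Big(\frac{\mu_kW_k(j_k)}{\sigma\sqrt{nv_k}}-\frac{\mu_k^2j_k}{2nv_k}\Big)+\tilde O(n^{-1/2}). \tag{5.2}$$

For $t\in[1/2,2]$, define

$$\bar N_k=\lceil tnv_k\rceil,\qquad\psi_t(\|y\|)=\int_{\mathbb S}e^{\sqrt t\lambda\,u\cdot y-t\lambda^2/2}du\quad(y\in H),\qquad L_*=\psi_t(z).$$

The function $\psi_t$ is smooth, with $\psi_t'>0$ on $(0,\infty)$.

**Lemma 5.1.** *Under $\mathbb P_0$, one can construct $G\sim\mathcal N(0,I_K)$ from the first $\bar N$ responses and independent randomness so that, w.h.p. and uniformly in $\mu\in\lambda\mathbb S$,*

$$\log L_\mu(\bar N)=\sqrt t\,\mu\cdot G-t\lambda^2/2+\tilde O(n^{-1/2}). \tag{5.3}$$

*Moreover, $L_*\alpha+\mathbb E_0(L(\bar N)-L_*)^+=\beta(\lambda\sqrt t)+\tilde O(n^{-1/2})$.*

*Proof.* Equation (5.3) follows from (5.2) and Theorem B.1. It gives $\log L(\bar N)=\log\psi_t(\|PG\|)+\tilde O(n^{-1/2})$.

Both $L(\bar N)$ and $\psi_t(\|PG\|)$ have mean one. We have $(L-L_*)^+=L-\min(L,L_*)$, and $x\mapsto\min(e^x,L_*)$ is Lipschitz. So we may replace $L(\bar N)$ by $\psi_t(\|PG\|)$ at a cost $\tilde O(n^{-1/2})$.

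The latter variable is the likelihood ratio of a Gaussian mixture of radius $\lambda\sqrt t$, and it exceeds $L_*$ exactly when $\|PG\|>z$. Hence $\mathbb E(\psi_t(\|PG\|)-L_*)^+=\beta(\lambda\sqrt t)-L_*\alpha$. ∎

**Lemma 5.2.** *Let $n_+=\sum_k(N_{n,k}-\bar N_k)^+$. For every design and every test of level $\alpha$,*

$$\bar\beta_n\le\beta(\lambda\sqrt t)+C\,\bar{\mathbb E}\sqrt{n_+/n}+\tilde O(n^{-1/2}).$$

*Proof.* After the trial, observe further responses until the counts equal the coordinatewise maximum $N_n\vee\bar N$. The likelihood ratio is a $\mathbb P_0$-martingale, so by Jensen's inequality this can only increase the right side of (5.1).

Now reveal the same responses in another order. First reveal the seed and the first $\bar N_k$ responses of each treatment $k$. Then run the design, revealing a *new* response only when it requests one not yet seen. Let $L_j$ be the value of $L$ after $j$ new responses. In this filtration, $n_+$ is a stopping time, $L_0=L(\bar N)$ and $L_{n_+}=L(N_n\vee\bar N)$.

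The posterior probability $\pi_j=L_j/(1+L_j)$ is a $\bar{\mathbb P}$-martingale. Its increments are at most $C/\sqrt n$, because $L_{j+1}/L_j=1+O(n^{-1/2})$. At any bounded stopping time, in either order of observation, a change of measure gives

$$\mathbb E_0(L-L_*)^+=2\,\bar{\mathbb E}\big(\pi-L_*(1-\pi)\big)^+. \tag{5.4}$$

The integrand on the right is a Lipschitz function of $\pi$. Theorem B.2 gives $\bar{\mathbb E}|\pi_{n_+}-\pi_0|\le C\,\bar{\mathbb E}\sqrt{n_+/n}$, and Lemma 5.1 completes the proof. ∎

### 5.2 The two-fifths law

Let $\mathcal P_n(V)$ be the supremum of $\bar\beta_n$ over all designs with $V_n\le V$ and all tests of level $\alpha$. The following is our main result.

**Theorem 5.1.** *Every design and every test of level $\alpha$ satisfy*

$$\bar\beta_n\le\beta(\lambda)+CV_n^{2/5}+\tilde O(n^{-1/2}). \tag{5.5}$$

*Under Condition B, for each $\delta\in(0,1)$ there are $c,C,V_0,n_0>0$ such that*

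$$\boxed{\ c\,V^{2/5}\ \le\ \mathcal P_n(V)-\beta(\lambda)\ \le\ C\,V^{2/5}\ }$$

*for all $n\ge n_0$ and $n^{-5/4+\delta}\le V\le V_0$. Algorithm 1 attains the lower bound at every $\mu\in\lambda\mathbb S$.*

*Proof.* Put $\varepsilon=V_n^{2/5}+\ell^2/\sqrt n$. If $\varepsilon>1$, (5.5) is trivial. Otherwise take $t=1+\varepsilon$, and let $D=\|N_n/n-\hat\rho_n\|$. At the null point and at each $\Theta_n(\mu)$ with $\mu\in\lambda\mathbb S$, on $\mathcal E$,

$$\|N_n/n-v\|\le C(D+\ell/\sqrt n). \tag{5.6}$$

Indeed, this is immediate if $D>\rho_{\min}/2$. If not, all counts are at least $n\rho_{\min}/2$ and (3.2) applies.

When $n_+>0$, the left side of (5.6) exceeds $\varepsilon\rho_{\min}$. It follows that $D\ge c\varepsilon$ and $n_+/n\le CD$. So, on $\mathcal E$,

$$\sqrt{n_+/n}\le C\sqrt D\,\mathbf 1_{D\ge c\varepsilon}\le C'D^2\varepsilon^{-3/2}.$$

Therefore $\bar{\mathbb E}\sqrt{n_+/n}\le C'V_n\varepsilon^{-3/2}+O(1/n)=O(\varepsilon)$. Lemma 5.2 gives (5.5). In the stated range, $V^{2/5}$ dominates its last term.

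For the lower bound, apply Theorem 4.1 with $\delta/5$ and $r=\lfloor c_1nV^{2/5}\rfloor$. For small $c_1$, we have $V_n\le V$. The function $\Gamma$ has a positive minimum on $\lambda\mathbb S$. For small $V_0$ and large $n_0$, the error $O(\varepsilon\eta)$ is less than half of the gain. ∎

**Remark 5.1.** *By Lemma 3.1, **ERADE** has $V_n=\tilde O(n^{-2})$. So no test of level $\alpha$ after **ERADE** has average power above $\beta(\lambda)+\tilde O(n^{-1/2})$, and the gain of Algorithm 1 cannot be obtained by changing the test alone. Also, $V_n=o(1/n)$ forces a gain of at most $o(n^{-2/5})$, that is, $o(n^{3/5})$ patients. The range in Corollary 4.1(ii) is therefore optimal.*

**Remark 5.2.** *For $C/n\le V\le V_0$, the same law holds when $V_n$ is replaced by the mean squared error about the true target, $\sup_{\Theta\in\mathcal J^K}\mathbb E\|N_n/n-\rho(\Theta)\|^2$. For the upper bound, (5.6) is then immediate. For the lower bound, all counts in Algorithm 1 exceed $cn$ w.h.p., and $\mathbb EW_k(N_{n,k})^2\le n$ by orthogonality of martingale increments. Hence $\mathbb E\|\hat\rho_n-\rho(\Theta)\|^2=O(1/n)$.*

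### 5.3 An exact constant under a shortfall constraint

A protocol may instead guarantee each treatment most of its target. Let $\mathcal Q_n(\varepsilon)$ be the supremum of $\bar\beta_n$ over all tests of level $\alpha$ and all designs such that

$$\mathbb P_\Theta\big(N_{n,k}\ge(1-\varepsilon)n\hat\rho_{n,k}\text{ for all }k\big)\ge1-1/n\qquad\text{for all }\Theta\in\mathcal J^K.$$

**Theorem 5.2.** *Let $\kappa=\int_{\mathbb S}\max_k(u_k^2/v_k)\,du$. If $n^{-1/2+\delta}\le\varepsilon\le n^{-\delta}$ for some $\delta>0$, then*

$$\mathcal Q_n(\varepsilon)=\beta(\lambda)+\frac{\kappa-1}2\,\varepsilon\lambda\beta'(\lambda)+o(\varepsilon).$$

*In terms of average power, the optimal saving over **ERADE** is thus $(\kappa-1+o(1))\varepsilon n$ patients, whatever $\alpha$ and $\lambda$.*

*Proof.* **Step 1: lower bound.** By Theorem 4.1(i), Algorithm 1 with $r=\lfloor\varepsilon n\rfloor$ meets the constraint. By rotation invariance and Fubini's theorem, the average of $\Gamma$ over $\lambda\mathbb S$ is $\int_{\mathbb S}\Psi(a)\,du$. This tends to $\kappa-1$ as $\gamma,\tau\to\infty$. Apply Theorem 4.1(iii), letting first $n$ and then $\gamma,\tau$ tend to infinity.

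**Step 2: reduction of the upper bound.** Take $t=1-\varepsilon-\ell^2/\sqrt n$ and use the second order of observation in Lemma 5.2. Put $r=n-\sum_k\bar N_k$, so that $r\sim\varepsilon n$ and $n_+\ge r$ always.

By the constraint and (3.2), $N_n\ge\bar N$ coordinatewise outside an event of $\bar{\mathbb P}$-probability $O(1/n)$. When this holds, $n_+=r$ and $L(N_n)=L_r$. The integrand in (5.4) is bounded, so we may replace $L(N_n)$ by $L_r$ in (5.1) at a cost $O(1/n)$.

Since $\beta(\lambda\sqrt t)=\beta(\lambda)-\varepsilon\lambda\beta'(\lambda)/2+o(\varepsilon)$, Lemma 5.1 reduces the claim to

$$\mathbb E_0\big[\min(L_0,L_*)-\min(L_r,L_*)\big]\le\tfrac12\kappa\varepsilon\lambda\beta'(\lambda)+o(\varepsilon). \tag{5.7}$$

**Step 3: conditional variances.** Stop the process when the centred sum of the new responses on some treatment exceeds $\ell\sqrt r$ in absolute value. W.h.p. this does not occur by time $r$, so stopping has a negligible effect on (5.7). Write $L_{\mu,j}$ for the stopped value of $L_\mu$ after $j$ new responses. Uniformly in $\mu\in\lambda\mathbb S$ and $j\le r$,

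$$L_{\mu,j}=L_{\mu,0}\,(1+O(\ell\sqrt\varepsilon)).$$

Condition on the seed, the first $\bar N$ responses and $G$, assuming (5.3). Write $PG=Ru$. If $|L_0-L_*|>\ell^2\sqrt\varepsilon$, the stopped martingale does not cross $L_*$, and the conditional contribution to (5.7) is zero.

Otherwise $R=z+o(1)$. Differentiating the definition of $\psi_1$ in $y$ shows that, uniformly in $j$,

$$\int_{\mathbb S}\lambda u'\,L_{\lambda u',j}\,du'=\psi_1'(z)\,u+o(1).$$

A new response $\xi$ on treatment $k$ changes $L_j$ by the $k$-th coordinate of this vector times $(\xi-\theta)/(\sigma\sqrt{nv_k})$. The increments are thus $O(n^{-1/2})$, with conditional variances at most $b(u)^2/n$, where

$$b(u)^2=\psi_1'(z)^2\max_k(u_k^2/v_k)+o(1)$$

and the $o(1)$ term is deterministic.

**Step 4: integration.** Apply Lemma B.1 to $x\mapsto(x-L_*)^+$. The conditional contribution to (5.7) is at most

$$J\big(L_0-L_*,\ b(u)\sqrt{r/n}\big)+\tilde O(n^{-1/2}),$$

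where $J(x,y)=\mathbb E(x+yZ)^+-x^+=\mathbb E(yZ-|x|)^+$. As a function of $x$, $J$ is nonnegative and $1$-Lipschitz, has integral $y^2/2$, and has Gaussian tails on the scale $y$.

We may therefore replace $L_0$ by $\psi_t(R)$ at a cost $\tilde O(n^{-1/2})$, and then drop the restriction on $L_0$. The variable $\psi_t(R)$ is independent of $u$. Its density near $L_*$ is continuous, jointly with $t$, and its value at $L_*$ tends to $\chi(z)/\psi_1'(z)$. The left side of (5.7) is thus at most

$$\frac\varepsilon2\,\frac{\chi(z)}{\psi_1'(z)}\int_{\mathbb S}b(u)^2du+o(\varepsilon)=\frac\varepsilon2\,\kappa\,\chi(z)\psi_1'(z)+o(\varepsilon).$$

By (2.1), $\chi(z)\psi_1'(z)=\lambda\beta'(\lambda)$. This proves (5.7). ∎

**Example 5.1.** *A target that is symmetric in the treatments has $v=(1/K,\dots,1/K)$.*

- *For $K=3$, $u_k^2/v_k=2\cos^2(\phi-2\pi k/3)$ with $\phi$ uniform. So $\kappa$ is the mean of $2\cos^2$ on $[-\pi/6,\pi/6]$, namely $1+3\sqrt3/(2\pi)\approx1.83$.*
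- *For $K=4$, a Hadamard basis of $H$ gives $\max_ku_k^2/v_k=(|x_1|+|x_2|+|x_3|)^2$, with $x$ uniform on the unit sphere of $\mathbb R^3$. So $\kappa=1+4/\pi\approx2.27$.*
- *In general, $\kappa=\frac K{K-1}\mathbb E\max_k(PG)_k^2$, which is asymptotic to $2\log K$.*

### 5.4 The exception: two balanced treatments

When Condition B fails, both treatments are equally informative and no constraint on the design is needed.

**Theorem 5.3.** *If $K=2$ and $v=(1/2,1/2)$, every design and every test of level $\alpha$ satisfy $\bar\beta_n\le\beta(\lambda)+\tilde O(n^{-1/2})$.*

*Proof.* Here $\mathbb S=\{\pm(1,-1)/\sqrt2\}$. Under $\mathbb P_0$, the process

$$X_j=\frac{W_1(N_{j,1})-W_2(N_{j,2})}{\sigma\sqrt n}$$

is a martingale whose increments have conditional variance exactly $1/n$, whichever treatment is assigned. By (5.2), w.h.p. $\log L(N_n)=\log\psi_1(|X_n|)+\tilde O(n^{-1/2})$.

Take $t=1$ and apply Lemma B.1 to the Lipschitz function $x\mapsto-\min(\psi_1(|x|),L_*)$. As in Lemma 5.1,

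$$\mathbb E_0(L(N_n)-L_*)^+\le1-\mathbb E\min(\psi_1(|Z|),L_*)+\tilde O(n^{-1/2})=\beta(\lambda)-L_*\alpha+\tilde O(n^{-1/2}).$$

Substitute this in (5.1). ∎

## 6 Conclusion

With three or more treatments, minimal allocation variance does not give maximal power. A tracking error $V$ can be exchanged for a gain of order $V^{2/5}$, and no design does better. The gain comes from borderline trials, whose special role is lost when the noncentrality parameter is averaged over all trials. **ERADE** reaches the Cramér–Rao bound, but so does a design that matches its power with polynomially many fewer patients.

The results are asymptotic and concern binary responses, smooth positive targets and local alternatives. Algorithm 1 also requires $n$ and $\alpha$ to be fixed in advance. We have not determined the optimal constant in Theorem 5.1, nor compared designs at scales below $\sqrt n$ patients. Targets that are discontinuous at the null, such as those of Tymofyeyev et al. (2007) and of Track-and-Stop, need a different analysis.

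## A Gaussian Approximation for ERADE

*Proof of Lemma 3.2.* Write $\rho=\rho(\Theta)$ and $T=N_m/m$. For a vector $x$ of times, $B(x)$ denotes $(B_k(x_k))_k$.

**Step 1: a fixed-point equation.** By Theorem B.1 and Brownian scaling, there are independent standard Brownian motions $B_k$ such that, w.h.p. for all $j\le m$,

$$W_k(j)=\sqrt{m\theta_k(1-\theta_k)}\,B_k(j/m)+\tilde O(1).$$

The reflection principle and a union bound over a grid also give, w.h.p.,

$$|B_k(x)-B_k(x')|\le\ell\,(|x-x'|+1/n)^{1/2}\qquad(x,x'\in[0,2]). \tag{A.1}$$

By Lemma 3.1 and Taylor's formula, there is a bounded deterministic matrix $D$ such that, w.h.p.,

$$T=\rho+n^{-1/2}D\,B(T)+\tilde O(1/n). \tag{A.2}$$

**Step 2: approaching $T$ from below.** Fix an integer $i_*$ with $2^{-i_*}\le\delta$. For $0\le i\le i_*$, put $\omega_i=n^{\delta/2-1+2^{-i-1}}$. Then

$$\omega_i=o(\omega_{i-1}),\qquad n^{-1/2}\sqrt{\omega_{i-1}}=n^{-\delta/4}\omega_i,\qquad\sqrt{\omega_{i_*}}\le\omega_0=n^{-1/2+\delta/2}.$$

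Set $T^0=\rho-\omega_0\mathbf 1$ and $d_0=B(T^0)$. For $i\ge1$, with positive parts taken coordinatewise, define

$$t_i(x)=\big((\omega_{i-1}-\omega_i)\mathbf 1+n^{-1/2}Dx\big)^+,\qquad T^i=T^{i-1}+t_i(d_{i-1}),\qquad d_i=B(T^i)-B(T^{i-1}).$$

Under (A.1), induction shows that each coordinate of $t_i(d_{i-1})$ is $\omega_{i-1}(1+o(1))$ and that $d_i=\tilde O(\sqrt{\omega_{i-1}})$. The positive parts are then inactive, so

$$T^i=\rho-\omega_i\mathbf 1+n^{-1/2}D\,B(T^{i-1}).$$

Subtracting this from (A.2), a second induction gives $\|T-T^i\|_\infty\le2\omega_i$. Hence, w.h.p.,

$$B(T)=d_0+\dots+d_{i_*}+\tilde O(\omega_0). \tag{A.3}$$

**Step 3: the law of the sum.** Let $\varphi_x$ be the density of $\mathcal N(0,\mathrm{diag}(x))$. The vector $d_0$ has density $\varphi_{T^0}$. Each $T^i$ is determined by $d_0,\dots,d_{i-1}$. By independence of Brownian increments, $d_i$ given these vectors is $\mathcal N(0,\mathrm{diag}(t_i(d_{i-1})))$.

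With $\Delta=d_1+\dots+d_{i_*}$, the law of the sum in (A.3) therefore dominates the measure with density

$$f(y)=\int\varphi_{T^0}(y-\Delta)\,\varphi_{t_1(y-\Delta)}(d_1)\prod_{i\ge2}\varphi_{t_i(d_{i-1})}(d_i)\ \mathrm dd_1\cdots\mathrm dd_{i_*},$$

where the integral is over the set on which all variances are positive.

Fix $\|y\|\le\ell$. Substitute, coordinatewise, $d_1=t_1(y)^{1/2}g_1$ and $d_i=t_i(d_{i-1})^{1/2}g_i$ for $i\ge2$. Restrict the integral to $\mathcal G=\{\max_i\|g_i\|\le\ell\}$, on which all variances are positive and $\Delta=\tilde O(\sqrt{\omega_0})$. For independent standard normal vectors $g_i$, this gives

$$f(y)\ge\varphi_{T^0}(y)\,\mathbb E(e^\Lambda\mathbf 1_{\mathcal G}),\qquad\Lambda=\log\frac{\varphi_{T^0}(y-\Delta)\,\varphi_{t_1(y-\Delta)}(d_1)}{\varphi_{T^0}(y)\,\varphi_{t_1(y)}(d_1)}.$$

Put $x_k=n^{-1/2}(D\Delta)_k/t_{1,k}(y)$, which is $\tilde O(\sqrt{\omega_0})$. Then $t_{1,k}(y-\Delta)=t_{1,k}(y)(1-x_k)$, and Taylor's formula gives

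$$\Lambda=\sum_k\frac{y_k\Delta_k}{T^0_k}+\frac12\sum_kx_k(1-g_{1,k}^2)+\tilde O(\omega_0).$$

The two sums have the form $\sum_{i\ge1}d_i\cdot F(y,g_1)$, where $F$ is even in $g_1$. Replacing $g_i$ by $-g_i$ reverses the sign of $d_i$ and preserves both $F$ and $\mathcal G$. So each term has mean zero on $\mathcal G$. Since $e^\Lambda\ge1+\Lambda$,

$$f(y)\ge\varphi_{T^0}(y)\,(1-\tilde O(\omega_0))\qquad(\|y\|\le\ell).$$

The law of the sum is thus within $\tilde O(\omega_0)$ of $\mathcal N(0,\mathrm{diag}(T^0))$ in total variation. That law is within $O(\omega_0)$ of $\mathcal N(0,\mathrm{diag}(\rho))$. A maximal coupling and (A.3) complete the proof. ∎

## B General Probability and Martingale Results

**Theorem B.1** (Strong approximation; bounded case of Sakhanenko (1984)). *Let $Y_1,\dots,Y_n$ be independent and centred, with $|Y_i|\le1$. On an extension of the probability space, there are independent centred Gaussian variables $Y_i'$ with the same variances such that, for a universal $c>0$,*

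$$\mathbb E\exp\Big(c\max_{j\le n}\Big|\sum_{i\le j}(Y_i-Y_i')\Big|\Big)\le1+n.$$

*In particular, the maximum is at most $\ell^2$ w.h.p.*

**Theorem B.2** (Davis (1970)). *There is a universal $C$ such that, for every martingale $(X_j)$ and every bounded stopping time $N$,*

$$\mathbb E|X_N-X_0|\le C\,\mathbb E\Big(\sum_{j\le N}(X_j-X_{j-1})^2\Big)^{1/2}.$$

The last lemma is Lindeberg's replacement argument, in the form used by Bolthausen (1982).

**Lemma B.1.** *Let $X_0,\dots,X_r$, with $r\le n$ and $X_0$ constant, be a martingale whose increments are bounded by $C_0/\sqrt n$. Let $b\in[1/C_0,C_0]$ and let $F$ be $C_0$-Lipschitz. Suppose either that all conditional variances of the increments equal $b^2/n$, or that they are at most $b^2/n$ and $F$ is convex. Then, for a standard normal $Z$,*

$$\mathbb EF(X_r)\le\mathbb EF\big(X_0+b\sqrt{r/n}\,Z\big)+C\ell/\sqrt n,$$

*where $C$ depends only on $C_0$.*

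*Proof.* Put $F_j(x)=\mathbb EF(x+b\sqrt{(r-j+1)/n}\,Z)$. Then

$$\|F_j'''\|_\infty\le\frac{Cn}{r-j+1},\qquad F_{j-1}(x)=\mathbb EF_j(x+bZ/\sqrt n),$$

and $F_j$ is convex whenever $F$ is. Expand both $\mathbb E(F_j(X_j)\mid\text{past})$ and $F_{j-1}(X_{j-1})$ around $F_j(X_{j-1})$. The linear terms vanish, and the first quadratic term is at most the second. Hence

$$\mathbb EF_j(X_j)\le\mathbb EF_{j-1}(X_{j-1})+\frac{C}{\sqrt n\,(r-j+1)}.$$

Sum over $j$. To conclude, note that $F_r$ differs from $F$, and $F_0(x)$ from $\mathbb EF(x+b\sqrt{r/n}\,Z)$, by at most $C/\sqrt n$. ∎
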